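\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nat}{\mathbf{N}}
\newcommand{\Znat}{\mathbf{Z}}
\newcommand{\leqct}{\leq_{\rm ct}}
\newcommand{\eqct}{=_{\rm ct}}
\newcommand{\infct}{<_{\rm ct}}
\newcommand{\supct}{>_{\rm ct}}
\newcommand{\Kpi}{{K'}^{\infty}}
\newcommand{\Kbv}{K'_{\rm bv}}
\newcommand{\KA}{K_{\mathcal A}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\title{\large\sc Homomorphisms, Retracts\\
and the Kolmogorov Complexity of Integers\\
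Represented by Finite Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}
Ferbus-Zanda and Grigorieff showed that the Church, cardinal,
$\Znat$-cardinal and ordinal representations of integers lead to the
Kolmogorov complexities $K$, $K^\infty$, $K'$ and $\Kpi$. We study how
far this list extends when integers are recursively represented by finite
structures, which programs describe by enumerating relations and
equalities.

If each integer is one isomorphism type and the successor preserves
homomorphisms and retracts, exactly five complexities occur: these four
and $K_{\min}$. If each integer is one isomorphism type, with no
condition on the successor, the complexity is never strictly below the
ordinal one. If an integer may have many representatives and addition is
disjoint union, there is a gap: the complexity is either $\Kpi$ or at
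most a new complexity $\Kbv$, which is attained and lies strictly between
$\Kpi$ and $K''$. The three results rest on a normal form for recursively
enumerable presentations of finite structures.
\end{abstract}

\section{Kolmogorov complexities}

The following conventions hold throughout.

\begin{notation}
1) For $f,g:\nat\to\nat$, we write $f\leqct g$ if $f-g$ is bounded from
above, $f\eqct g$ if $|f-g|$ is bounded, and $f\infct g$ if $f\leqct g$
holds but $g\leqct f$ fails.
\medskip\\
2) $\emptyset'$ is the halting set, ``r.e.'' stands for ``recursively
enumerable'', and logarithms are in base $2$.
\end{notation}

\subsection{Infinite computations and oracles}

Programs are binary words for a fixed optimal machine. A program need not
halt, and it prints a finite or infinite sequence of natural numbers.
Optimality means that what any given machine prints on input $p$ is also
printed, with the same oracle, by a program of length $|p|+O(1)$.

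\begin{definition}\label{def:K}
Each of $K(n)$, $K^\infty(n)$, $K_{\min}(n)$ is the least length of a
program whose whole output is a finite sequence $x_0,\dots,x_t$ with
$x_t=n$, subject to the following constraint:
\[
K:\ t=0,\qquad
K^\infty:\ x_0\leq\dots\leq x_t,\qquad
K_{\min}:\ x_0\geq\dots\geq x_t .
\]
With oracle $\emptyset'$ we get $K'$, $\Kpi$, $K'_{\min}$. The version of
$K$ with oracle $\emptyset''$ is $K''$.
\end{definition}

Up to a constant, $K$ is the usual plain complexity, and $K^\infty$ (also
called $K_{\max}$) is the complexity for infinite computations with unary
output. We use the following standard facts.
\begin{itemize}
\item If no constraint is put on the finite sequence, one gets $K'$, and
$K''$ when oracle $\emptyset'$ is allowed. This is the limit lemma.
\item If $g$ is recursive and strictly increasing, composing any of these
complexities with $g$ changes it by a bounded amount.
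\item Up to a constant, one can ignore finitely many $n$ and supply a
program with a bounded number of extra bits, which we call {\em advice}.
\end{itemize}
The comparison of these complexities is due to Becher, Daicz and Chaitin,
2001 \cite{BDC}, and to Ferbus-Zanda and Grigorieff, 2006
\cite{FGorders,FGrefine}.

\begin{proposition}[\cite{BDC,FGorders,FGrefine}]\label{prop:hierarchy}
We have $K\supct K^\infty\supct K'$ and $K\supct K_{\min}\supct K'$, and
$K^\infty,K_{\min}$ are $\leqct$ incomparable. This relativizes to any
oracle. In particular, $K'\supct\Kpi\supct K''$.
\end{proposition}

\subsection{Dependence on the representation}

Instead of printing $n$, a program may describe an object which stands
for $n$. The object can be the iterator $f\mapsto f^{(n)}$, an r.e.\ set
with $n$ elements, two finite r.e.\ sets whose cardinals differ by $n$,
or an r.e.\ total preorder with $n$ classes. Ferbus-Zanda and Grigorieff,
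2002 \cite{FG02}, identified the four resulting complexities.

\begin{theorem}[\cite{FG02}]\label{thm:FG}
On $\nat$,
\[
K_{Church}\eqct K,\quad K_{card}\eqct K^\infty,\quad
K^{\Znat}_{card}\eqct K',\quad K_{ord}\eqct\Kpi .
\]
\end{theorem}

In \cite{FGset} they obtain $\Kpi$ from the number of classes of an
r.e.\ equivalence relation, and $K''$ from the difference of two such
numbers. These results treat particular representations, and leave three
questions.
\begin{enumerate}
\item[(Q1)] {\em Is the list of Thm.~\ref{thm:FG} complete, for some
natural class of representations?}
\item[(Q2)] {\em Ordinals are isomorphism types. Can other isomorphism
types give a strictly smaller complexity than $K_{ord}$?}
\item[(Q3)] {\em If an integer has many representatives, as with
differences, what is the first complexity below $K_{ord}$? Is it $K''$?}
\end{enumerate}
We answer them in \S\ref{sec:main} for representations by finite
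structures, assuming for (Q3) that addition is disjoint union. The answer
to (Q3) involves a complexity which is not in Prop.~\ref{prop:hierarchy}.

\subsection{Approximations with bounded variation}

\begin{definition}\label{def:bv}
1) The {\em descent} and the {\em variation} of $x_0,\dots,x_t$ are
\[
D=\sum_{i<t}\max(0,x_i-x_{i+1}),\qquad
V=x_0+\sum_{i<t}|x_{i+1}-x_i|=x_t+2D .
\]
2) $\Kbv(n)$ is the least length of a program with oracle $\emptyset'$
whose whole output is a finite sequence with last term $n$ and descent at
most $n$.
\end{definition}

Deleting terms from a sequence does not increase its descent. It is clear
that $K''\leqct\Kbv\leqct\Kpi$. Without the oracle, Def.~\ref{def:bv}
amounts to writing $n=card(X)-card(Y)$ with $X,Y$ r.e.\ and
$card(Y)\leq n$. For real numbers, approximations of finite variation were
studied by Ambos-Spies, Weihrauch and Zheng, 2000 \cite{AWZ}.

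The bound $n$ on the descent can be replaced by any positive multiple
of $n$.

\begin{lemma}\label{lem:robust}
For rational $a>0$, define $K'_a(n)$ as $\Kbv(n)$, but with descent at
most $an$. Then $K'_a\eqct\Kbv$.
\end{lemma}

\begin{proof}
Let $a,b>0$ be rational. We show $K'_a\leqct K'_b$. Fix a rational
$\theta>1$ and an integer $q\geq1$ such that
\[
(\theta-1+\theta^{1-q})(1+2b)\leq a .
\]
Suppose a program prints $x_0,\dots,x_t$ with $x_t=n\geq1$ and descent at
most $bn$. Let $D_i,V_i$ be the descent and the variation of
$x_0,\dots,x_i$. The $V_i$ are nondecreasing, and $V_t\leq(1+2b)n$. If
$V_i\geq1$, the {\em level} of $x_i$ is $\lfloor\log_\theta V_i\rfloor$.
Let $\lambda$ be the level of $x_t$.

Give $\lambda\bmod q$ as advice, and print only the terms whose level is
congruent to $\lambda$ modulo $q$. The new sequence still ends with $n$.

The terms of level $\lambda$ form a final segment, whose descent is at
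most $(\theta-1)\theta^\lambda$. Let $x_i$ be the last term kept before
this segment, if there is one. Its level is at most $\lambda-q$. The kept
terms up to $x_i$, together with the step from $x_i$ into the segment,
contribute a descent of at most
$D_i+x_i\leq V_i<\theta^{\lambda-q+1}$. Since $\theta^\lambda\leq V_t$,
the total descent is at most $(\theta-1+\theta^{1-q})V_t\leq an$.
\end{proof}

\subsection{A counting argument}

We isolate a pigeonhole argument of the kind which separates the
complexities of Prop.~\ref{prop:hierarchy}.

\begin{lemma}\label{lem:count}
Let $\emptyset=S_{-1}\subseteq S_0\subseteq\dots\subseteq S_{2^k-1}$ be
sets of words of length $<k$. There is a least $j^*\geq0$ such that
$card(S_{j^*})\leq j^*$, and it satisfies $S_{j^*}=S_{j^*-1}$. Given
enumerations of the $S_j$, a machine can print exactly $0,1,\dots,j^*$.
\end{lemma}

\begin{proof}
There are $2^k-1$ words of length $<k$, so $j^*$ exists. If $j^*=0$ then
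$S_0=\emptyset$. Otherwise,
$j^*\leq card(S_{j^*-1})\leq card(S_{j^*})\leq j^*$. The machine prints
$0$. After printing $j$, it waits until $j+1$ words have appeared in
$S_j$, and then prints $j+1$.
\end{proof}

\begin{proposition}\label{prop:bvstrict}
For every $k\geq1$ there is $n\in(2^k,2^{k+1}]$ with $\Kpi(n)\geq k$ and
$\Kbv(n)\leq\log k+O(1)$. In particular, $\Kbv\infct\Kpi$.
\end{proposition}

\begin{proof}
For $0\leq j<2^k$, let $S_j$ be the set of programs of length $<k$ which,
with oracle $\emptyset'$, print some term $\geq2^{k+1}-j$. A program of
length $<k$ which prints a nondecreasing sequence ending with $2^{k+1}-j$
lies in $S_j\setminus S_{j-1}$. So $n=2^{k+1}-j^*$ satisfies
$\Kpi(n)\geq k$. From $k$ and the oracle we can print
$2^{k+1},2^{k+1}-1,\dots,n$, and this sequence has descent $j^*<n$.
\end{proof}

\section{Representations of integers}

We now describe a class of representations which contains the ordinal
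one. We then reduce the study of their complexities to that of two
decidable relations between finite structures.

\subsection{Finite structures}

Structures have a fixed finite signature of relation symbols with
positive arities. The empty structure is allowed. An operation is treated
through its graph. The word {\em graph} alone means an undirected graph
without loops. For the next notions, cf.\ Hell and Ne\v{s}et\v{r}il, 2004
\cite{HN}.

\begin{notation}
1) $A\to B$ means that there is a homomorphism from $A$ to $B$, i.e.\ a
map which preserves all relations. $A\leftrightarrow B$ means that
$A\to B$ and $B\to A$.
\medskip\\
2) $A\preceq B$ means that $A$ is a {\em retract} of $B$: there are
homomorphisms $i:A\to B$ and $r:B\to A$ with $r\circ i=Id_A$. We write
$A\prec B$ if moreover $A\not\cong B$.
\medskip\\
3) $A\sqcup B$ is the disjoint union, and $mA$ is the disjoint union of
$m$ copies of $A$.
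\end{notation}

On finite structures, $\to$ and $\preceq$ are decidable preorders. If
$A\preceq B$ then $A\leftrightarrow B$ and $A$ embeds in $B$. If
$A\prec B$ then $A$ has fewer elements than $B$.

\begin{definition}\label{def:rep}
1) A {\em representation} is a partial recursive function $\rho$ from
finite structures onto $\nat$ whose domain and values are invariant under
isomorphism.
\medskip\\
2) A {\em numeral system} is a recursive sequence $\calA=(A_n)_{n\in\nat}$
of pairwise non isomorphic finite structures. It is identified with the
representation which maps the copies of $A_n$ to $n$.
\medskip\\
3) A numeral system {\em has a successor} if, for all $m,n$,
\[
A_m\to A_n\ \Rightarrow\ A_{m+1}\to A_{n+1}
\qquad\text{and}\qquad
A_m\preceq A_n\ \Rightarrow\ A_{m+1}\preceq A_{n+1}.
\]
4) A representation $\rho$ is {\em additive} if its domain is closed
under disjoint union and $\rho(A\sqcup B)=\rho(A)+\rho(B)$.
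\end{definition}

Functors preserve homomorphisms and retracts. So a numeral system has a
successor whenever $A_{n+1}\cong F(A_n)$ for a functor $F$ defined on the
$A_n$ and the homomorphisms between them.

\subsection{Effectivization of finite structures}

\begin{definition}
A {\em fact} is an expression $x\approx y$ or $R(x_1,\dots,x_k)$, where
$R$ is a relation symbol and $x,y,x_1,\dots,x_k\in\nat$. A set $P$ of
facts {\em presents} the following structure $M(P)$.
\begin{itemize}
\item Its universe is the set of integers occurring in $P$, divided by
the equivalence relation which the facts $x\approx y$ of $P$ generate.
\item A tuple of classes is in $R$ if $P$ contains a fact
$R(x_1,\dots,x_k)$ for some representatives of these classes.
\end{itemize}
\end{definition}

Structures with an r.e.\ presentation are known as positive structures
(cf.\ Selivanov, 2003 \cite{Sel}). An r.e.\ presentation of a finite
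structure may be infinite, since it can create and merge elements
forever.

Fix a uniformly r.e.\ family $(P_p)_{p\in\{0,1\}^*}$ of sets of facts
which is optimal: for each uniformly r.e.\ family $(Q_p)$, every $Q_p$
equals some $P_{p'}$ with $|p'|\leq|p|+O(1)$. Write $M_p$ for $M(P_p)$.

\begin{definition}
The Kolmogorov complexity of a representation $\rho$ is
\[
K_\rho(n)=\min\{|p| : M_p\text{ is finite and }\rho(M_p)=n\}.
\]
For a numeral system $\calA$ we write $\KA$.
\end{definition}

\begin{example}\label{ex:ord}
Let $L_n$ be the reflexive linear order with $n$ points. The complexity
of the numeral system $(L_n)$ is $K_{ord}$, up to a constant. Indeed, an
r.e.\ total preorder gives a presentation of its quotient, in which
$x\approx y$ is enumerated when both $x\leq y$ and $y\leq x$ have
appeared. Conversely, from a presentation of $L_n$, replace $x\approx y$
by $x\leq y$ and $y\leq x$, and take the transitive closure.
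\end{example}

Let $M_{p,s}$ be the finite structure presented by the facts enumerated
in $P_p$ within $s$ steps. For $s\leq t$ there are canonical
homomorphisms $M_{p,s}\to M_{p,t}\to M_p$.

\begin{proposition}[Syntactical complexity]\label{prop:syntax}
For finite $A$, the relation $A\to M_p$ is r.e.\ and the relation
$A\preceq M_p$ is r.e.\ in $\emptyset'$.
\end{proposition}

\begin{proof}
1) A homomorphism from $A$ to $M_p$ is justified by finitely many facts,
so it factors through some $M_{p,s}$. Thus $A\to M_p$ if and only if
$A\to M_{p,s}$ for some $s$.
\medskip\\
2) We claim that $A\preceq M_p$ is equivalent to the following
$\Sigma^0_2$ condition: there are $s$ and a homomorphism $i:A\to M_{p,s}$
such that, for all $t\geq s$, the composite $A\to M_{p,t}$ has a left
inverse which is a homomorphism.

Suppose $A\preceq M_p$. Factor the map $A\to M_p$ through some $M_{p,s}$.
The left inverses are obtained by composing $M_{p,t}\to M_p$ with the
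retraction.

Conversely, suppose the condition holds. For each $t\geq s$ the set of
left inverses is finite and non empty. Composition with
$M_{p,t}\to M_{p,t+1}$ maps the set for $t+1$ into the set for $t$.
K\"onig's lemma gives a compatible sequence of left inverses. Every
equality or relation true in $M_p$ is true in $M_{p,t}$ for large $t$.
Hence this sequence defines a homomorphism $M_p\to A$, which is a left
inverse of $A\to M_p$.
\end{proof}

\subsection{A normal form for presentations}

\begin{definition}
Let $A$ be a finite structure.
\medskip\\
1) An {\em h-chain for $A$} is a finite sequence of finite structures
$H_0\to\dots\to H_j$ with $H_j\leftrightarrow A$.
\medskip\\
2) An {\em r-chain for $A$} is a finite sequence
$R_0\preceq\dots\preceq R_k$ with $R_k\cong A$.
\end{definition}

We show that enumerating a presentation of $A$ is the same as printing an
h-chain for $A$ without oracle and an r-chain for $A$ with oracle
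$\emptyset'$. The reason is as follows. A construction which guesses the
oracle must get rid of the elements created under a wrong guess. Since
facts cannot be withdrawn, these elements have to be folded onto the part
already built, and such a folding is a retraction.

For linear orders, this is the proof of $K_{ord}\leqct\Kpi$ in
\cite{FG02}, where the idea is credited to Chaitin's overshoot technique.
Our bookkeeping uses the true stages of Dekker, 1954 \cite{Dek}. The
general principle that relations between structures govern the
corrections which a construction can afford is that of Ash and Knight,
1990 \cite{AK}. Index sets of finite structures given by their full
diagrams are studied by Calvert, Harizanov, Knight and Miller, 2006
\cite{CHKM}. Isomorphism of r.e.\ presented algebras is studied, under
computable reducibility, by Ho, Ritter and San Mauro, 2026 \cite{HRS}.

\begin{theorem}[Normal form]\label{thm:normal}
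1) Let $\calC$ be an r.e.\ class of finite structures, closed under
isomorphism. There are two machines, the first without oracle and the
second with oracle $\emptyset'$, with the following property. If
$M_p\in\calC$ then, on input $p$, they print respectively an h-chain and
an r-chain for $M_p$. Each chain consists of pairwise non isomorphic
members of $\calC$.
\medskip\\
2) Conversely, let two machines be given, the first without oracle and
the second with oracle $\emptyset'$. There is a uniformly r.e.\ family
$(Q_p)$ such that $M(Q_p)\cong A$ whenever, on input $p$, they print
respectively an h-chain and an r-chain for $A$.
\end{theorem}

\begin{proof}
1) Both machines use Prop.~\ref{prop:syntax}. Below, $B$ denotes the last
structure printed so far.

The first machine enumerates the $C\in\calC$ with $C\to M_p$. It prints
the first one, and then each $C$ such that $B\to C$ and $C\not\to B$.
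When a copy of $M_p$ is enumerated, either it is printed or
$B\leftrightarrow M_p$ already. Nothing is printed afterwards.

The second machine enumerates the $C\in\calC$ with $C\preceq M_p$. It
prints the first one, and then each $C$ such that $B\prec C$. When a copy
of $M_p$ is enumerated, either it is printed or $B\cong M_p$ already.
Again, nothing is printed afterwards.
\medskip\\
2) {\em Approximating the oracle.} Let $k_0,k_1,\dots$ be an injective
recursive enumeration of $\emptyset'$. Let $\alpha_s$ be the
characteristic word of $\{k_0,\dots,k_s\}$ on the interval $[0,k_s)$.
Then:
\begin{enumerate}
\item[(a)] every prefix of $\emptyset'$ is a prefix of $\alpha_s$ for all
large $s$;
\item[(b)] $\alpha_s$ is a prefix of $\emptyset'$ for infinitely many
$s$, namely whenever $k_t>k_s$ for all $t>s$.
\end{enumerate}
Fix the input $p$. Let $H(s)$ be the last structure printed by the first
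machine within $s$ steps. Let $\tau_s$ be the sequence printed by the
second machine within $s$ steps with oracle $\alpha_s$, the computation
being stopped at the first query outside $\alpha_s$.

Call $s$ {\em good} if $H(s)$ is defined, $\tau_s$ is a non empty
r-chain, and its last term $B_s$ satisfies $B_s\leftrightarrow H(s)$.
This property is decidable.
\medskip

{\em Maps along a chain.} For each pair $C\preceq C'$, fix effectively a
homomorphism $C\to C'$ and a homomorphism which is a left inverse of it.
Let $\nu$ be an r-chain and $\mu$ a non empty prefix of $\nu$. Composing
the fixed maps gives $i_{\mu,\nu}$ from the last term of $\mu$ to that of
$\nu$, and $r_{\mu,\nu}$ in the opposite direction. For every non empty
prefix $\lambda$ of $\mu$,
\begin{equation}\label{eq:maps}
r_{\mu,\nu}\circ i_{\mu,\nu}=Id,\qquad
i_{\mu,\nu}\circ i_{\lambda,\mu}=i_{\lambda,\nu}.
\end{equation}

{\em Construction.} For consecutive good stages $s<t$, define
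$f_s:B_s\to B_t$ as follows.
\begin{itemize}
\item If the longest common prefix $\mu$ of $\tau_s$ and $\tau_t$ is non
empty, then $f_s=i_{\mu,\tau_t}\circ r_{\mu,\tau_s}$.
\item Otherwise $f_s$ is the first homomorphism from $B_s$ to $B_t$. If
there is none, the construction stops.
\end{itemize}
The set $Q_p$ uses a name $(s,b)$ for each good $s$ and each $b\in B_s$.
It contains the facts $(s,b)\approx(s,b)$, the facts listing the
relations of $B_s$, and the facts $(s,b)\approx(t,f_s(b))$. Thus $M(Q_p)$
is the direct limit of the $B_s$ along the $f_s$.
\medskip

{\em Verification.} Suppose the machines print an h-chain for $A$ and an
r-chain $\tau$ for $A$. The construction never stops, since
$B_s\to H(s)\to H(t)\to B_t$.

By (a), $\tau$ is a prefix of $\tau_s$ for all large $s$. By (b), we then
have $\tau_s=\tau$ for infinitely many $s$. All large stages with
$\tau_s=\tau$ are good, because $H(s)\leftrightarrow A$ for large $s$.
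Fix a good $s_0$ such that $\tau_{s_0}=\tau$ and $\tau$ is a prefix of
every later $\tau_s$.

We show by induction on good $s\geq s_0$ that the composite map
$B_{s_0}\to B_s$ is $i_{\tau,\tau_s}$. This is clear for $s=s_0$. Let $t$
be the good stage after $s$. The longest common prefix $\mu$ of
$\tau_s,\tau_t$ extends $\tau$, so (\ref{eq:maps}) gives
\[
f_s\circ i_{\tau,\tau_s}
=i_{\mu,\tau_t}\circ r_{\mu,\tau_s}\circ i_{\mu,\tau_s}\circ i_{\tau,\mu}
=i_{\tau,\tau_t}.
\]
Therefore the composite map between any two good stages $\geq s_0$ with
$\tau_s=\tau$ is the identity of the last term of $\tau$. These stages
are cofinal, so the direct limit is isomorphic to $A$.
\end{proof}

We always apply point 1 with $\calC$ the domain of the representation.

\begin{corollary}\label{cor:bounds}
Every representation satisfies $K''\leqct K_\rho\leqct K$.
\end{corollary}

\begin{proof}
If $\rho(M_p)=n$, the values of $\rho$ along the r-chain for $M_p$ form a
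finite sequence which ends with $n$ and is printed with oracle
$\emptyset'$. This gives the first inequality. For the second, search for
a structure $A$ with $\rho(A)=n$ and list its facts.
\end{proof}

\section{Main Theorem}\label{sec:main}

\subsection{Main theorem}

The three points below answer (Q1), (Q2) and (Q3). Representations are
those of Def.~\ref{def:rep}, and nothing is claimed about infinite
structures or objects of higher type.

\begin{theorem}[Main Theorem]\label{thm:main}
1) The complexity of a numeral system with a successor is, up to a
constant, one of
\[
K,\qquad K^\infty,\qquad K_{\min},\qquad K',\qquad \Kpi .
\]
All five occur.
\medskip\\
2) No numeral system, with or without a successor, satisfies
$\KA\infct\Kpi$.
\medskip\\
3) Every additive representation satisfies
\[
K_\rho\eqct\Kpi\qquad\text{or}\qquad K''\leqct K_\rho\leqct\Kbv .
\]
Moreover $\Kpi\supct\Kbv\supct K''$, and each of these three is the
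complexity of an additive representation by graphs.
\end{theorem}

Thus, among numeral systems with a successor, the list of
Thm.~\ref{thm:FG} misses exactly one complexity. Its last term is minimal
among all numeral systems. Among additive representations, the first step
below that term is $\Kbv$, which is none of the complexities in
Prop.~\ref{prop:hierarchy} or in its relativizations to the jumps.

The three points are proved, in more precise forms, in
\S\ref{sub:five}, \S\ref{sub:min} and \S\ref{sub:add}.

\subsection{$\KA$ for numeral systems with a successor}\label{sub:five}

Call a numeral system
\begin{itemize}
\item {\em ascending} if $A_m\to A_n$ for some $m<n$,
\item {\em descending} if $A_n\to A_m$ for some $m<n$,
\item {\em retractive} if $A_m\preceq A_n$ for some $m\neq n$.
\end{itemize}
A retractive system is both ascending and descending. So the five cases
below are exhaustive.

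\begin{theorem}\label{thm:five}
If $\calA$ has a successor then $\KA$ is given, up to a constant, by the
following table.
\begin{center}
\begin{tabular}{l|c}
neither ascending nor descending & $K$\\
ascending, not descending & $K^\infty$\\
descending, not ascending & $K_{\min}$\\
ascending and descending, not retractive & $K'$\\
retractive & $\Kpi$
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
First, $A_m\preceq A_n$ implies $m\leq n$. Otherwise, with $d=m-n>0$, the
successor would give $A_{n+(i+1)d}\prec A_{n+id}$ for all $i$, and sizes
would decrease forever.

Next, choose a witnessing pair for each of the three properties which
holds. Let $m_0$ be an upper bound of the chosen indices, and let $d\geq1$
be a common multiple of the differences. By the successor and
transitivity, whenever $m_0\leq m\leq n$ and $m\equiv n\pmod d$, we have
\begin{equation}\label{eq:periodic}
\begin{array}{ll}
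A_m\to A_n & \text{if $\calA$ is ascending,}\\
A_n\to A_m & \text{if $\calA$ is descending,}\\
A_m\preceq A_n & \text{if $\calA$ is retractive.}
\end{array}
\end{equation}
1) {\em Lower bounds.} Let $M_p\cong A_n$. Consider the indices of the
terms of the two chains given by point 1 of Thm.~\ref{thm:normal}.

Unless $\calA$ is both ascending and descending,
$A_m\leftrightarrow A_n$ implies $m=n$, so the indices of the h-chain end
with $n$. They increase if $\calA$ is not descending, and they decrease
if $\calA$ is not ascending. If $\calA$ is neither, there is only one
index. This gives the lower bounds $K^\infty$, $K_{\min}$ and $K$.

The indices of the r-chain increase and end with $n$, whence
$\Kpi\leqct\KA$ in all cases. If $\calA$ is not retractive, there is only
one index, whence $K'\leqct\KA$.
\medskip\\
2) {\em Upper bounds.} The first line follows from
Cor.~\ref{cor:bounds}. For the others we use point 2 of
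Thm.~\ref{thm:normal}. Let $n\geq m_0$ and give $n\bmod d$ as advice. To
{\em filter} a sequence of integers is to keep the terms
$x\geq m_0$ congruent to $n$ modulo $d$, and to replace each of them
by $A_x$.

Suppose $\calA$ is ascending, and a program without oracle prints a
finite nondecreasing sequence ending with $n$. By (\ref{eq:periodic}),
filtering yields an h-chain for $A_n$. With oracle $\emptyset'$ we can
compute $n$ from the program, and print $A_n$ as a one-term r-chain. Thus
$\KA\leqct K^\infty$. In the same way, $\KA\leqct K_{\min}$ if $\calA$ is
descending.

Suppose $\calA$ is both ascending and descending. Let $n_0$ be the least
integer $\geq m_0$ congruent to $n$. Then $A_{n_0}$ is a one-term h-chain
for $A_n$, and it depends only on the advice. A program which computes
$n$ with oracle $\emptyset'$ yields a one-term r-chain, so
$\KA\leqct K'$.

If $\calA$ is retractive, keep the same h-chain. Filtering a finite
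nondecreasing sequence ending with $n$, printed with oracle $\emptyset'$,
yields an r-chain for $A_n$. So $\KA\leqct\Kpi$.
\end{proof}

\begin{example}\label{ex:five}
Two subdivision functors give all five cases. On directed graphs, let $F$
replace each arc by a directed path of length $2$. On graphs, let $G$
replace each edge by a path of length $3$.
\medskip\\
1) {\bf Transitive triangles give $K$.} Iterate $F$ from the arcs
$(a,b)$, $(b,c)$, $(a,c)$. Then $A_n$ consists of two directed paths from
$a$ to $c$, of lengths $2^{n+1}$ and $2^n$. A homomorphism $A_m\to A_n$
gives two directed walks in $A_n$ with the same ends and with lengths
$2^{m+1}$ and $2^m$. The only two distinct walks with the same ends are
the two paths from $a$ to $c$. Hence $m=n$.
\medskip\\
2) {\bf Directed paths give $K^\infty$.} Iterate $F$ from one arc. Then
$A_m\to A_n$ if and only if $m\leq n$.
\medskip\\
3) {\bf Odd cycles give $K_{\min}$.} Iterate $G$ from a triangle. An odd
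cycle maps to another one if and only if it is at least as long.
\medskip\\
4) {\bf Even cycles give $K'$.} Iterate $G$ from a square. Every $A_n$
is $\leftrightarrow$ equivalent to one edge, and no cycle embeds in a
longer cycle.
\medskip\\
5) {\bf Paths give $\Kpi$.} Iterate $G$ from one edge. A path folds onto
any of its subpaths which has an edge.
\end{example}

This proves point 1 of the Main Theorem. The system $(L_n)$ of
Example~\ref{ex:ord} has a successor and is retractive, so we also
recover $K_{ord}\eqct\Kpi$.

\begin{remark}
The successor cannot be dispensed with. Let $A_n$ be the cyclic group of
order $n+1$. Any two groups are $\leftrightarrow$ equivalent, and indices
increase along r-chains. So Thm.~\ref{thm:normal} gives
$\Kpi\leqct\KA\leqct K'$.

The cyclic groups of orders $2,4,8,\dots$ form a system with a successor
which is not retractive. Those of orders $2,\ 2\cdot3,\ 2\cdot3\cdot5,\dots$
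form a system with a successor which is retractive. By
Thm.~\ref{thm:five}, $\KA$ agrees up to a constant with $K'$ on the first
subsequence and with $\Kpi$ on the second. Hence
$\Kpi\infct\KA\infct K'$.
\end{remark}

\subsection{$\KA$ and $K_{ord}$}\label{sub:min}

An arbitrary numeral system may describe some integers much more briefly
than ordinals do. It then has to pay as much at other integers of bounded
size.

\begin{theorem}\label{thm:min}
Let $\calA$ be any numeral system.
\medskip\\
1) Suppose $\KA\leq\phi\circ\Kpi$ for some nondecreasing total recursive
function $\phi$. Then $\Kpi\leqct\KA$.
\medskip\\
2) For all $m\geq2$,
\[
\max_{n<2^m}\bigl(\Kpi(n)-\KA(n)\bigr)\ \leq\
\max_{n<2^m}\bigl(\KA(n)-\Kpi(n)\bigr)+O(\log m).
\]
\end{theorem}

Point 1, with $\phi(x)=x+c$, gives point 2 of the Main Theorem.

\begin{proof}
An {\em inversion} of length $\ell$ is a sequence
$n_0<\dots<n_{\ell-1}$ such that
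$A_{n_0}\succ\dots\succ A_{n_{\ell-1}}$. Being an inversion is decidable.
We make two observations.
\medskip

{\em (A) Long inversions make $\KA$ large.} Given an inversion of length
$2^k$, let
\[
S_j=\{p : |p|<k\text{ and }A_{n_j}\preceq M_p\}\qquad(0\leq j<2^k).
\]
These sets increase with $j$. By Prop.~\ref{prop:syntax}, they are
uniformly r.e.\ in $\emptyset'$. If $|p|<k$ and $M_p\cong A_{n_j}$, then
$p\in S_j\setminus S_{j-1}$. By Lemma~\ref{lem:count}, the term
$n=n_{j^*}$ therefore satisfies $\KA(n)\geq k$. Moreover, from the
inversion and the oracle we can print the increasing sequence
$n_0,\dots,n_{j^*}$.
\medskip

{\em (B) Without long inversions, $\Kpi$ is not much larger than $\KA$.}
Let $M_p\cong A_n$. Let $x_0,\dots,x_t=n$ be the indices of the r-chain
given by point 1 of Thm.~\ref{thm:normal}, or of any subchain ending with
the same term. They are distinct.

As in the classical proof of the Erd\H{o}s--Szekeres theorem
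(Seidenberg, 1959 \cite{Sei}), let the {\em rank} of $x_i$ be the
greatest length of a decreasing subsequence ending at $x_i$. It can be
computed as soon as $x_i$ is printed. Terms of equal rank form an
increasing sequence. So, from $p$, the oracle and the rank of $x_t$, we
can print an increasing sequence ending with $n$. A decreasing
subsequence, read backwards, is an inversion. Hence every rank is the
length of an inversion made of some of the $x_i$.
\medskip\\
1) If the lengths of inversions are bounded, the rank in (B) is a bounded
advice, and $\Kpi\leqct\KA$.

Suppose they are unbounded. Given $u$, let $k=\phi(u)+1$ and search for
an inversion of length $2^k$. By (A) there is $n$ with $\KA(n)>\phi(u)$
and $\Kpi(n)\leq\log u+O(1)$. For large $u$ we get $\Kpi(n)\leq u$, hence
$\KA(n)>\phi(\Kpi(n))$. This contradicts the hypothesis.
\medskip\\
2) Let $\ell$ be the greatest length of an inversion contained in
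$[0,2^m)$, and let $k=\lfloor\log\ell\rfloor$. From $m$ we can compute
$k$ and an inversion of length $2^k$ in this interval. By (A), the
maximum on the right is at least $k-O(\log m)$.

For $n<2^m$, apply (B) to the subchain of indices $<2^m$. Concatenate a
self-delimiting code of $m$, the rank written with $k+1$ bits, and a
shortest $p$ with $M_p\cong A_n$. This shows that
$\Kpi(n)\leq\KA(n)+k+O(\log m)$, which bounds the maximum on the left.
\end{proof}

\begin{example}\label{ex:sharp}
Let $\pi$ be the involution of $\nat$ which fixes $0$ and reverses each
interval $[2^i,2^{i+1})$.
\medskip\\
1) {\bf Point 2 of Thm.~\ref{thm:min} is tight.} Let $A_n=L_{\pi(n)}$, so
that $\KA\eqct\Kpi\circ\pi$. The interval $[2^{m-1},2^m)$ is an
inversion, so the maximum on the right is $m-O(\log m)$. Since $\pi$ is
an involution of $[0,2^m)$, the two maxima differ by a bounded amount.
\medskip\\
2) {\bf The lower bound fails with two structures per integer.} Let both
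$L_{2n}$ and $L_{2\pi(n)+1}$ represent $n$. The complexity is
$\min(\Kpi,\Kpi\circ\pi)$ up to a constant. By the preceding point, it is
$\infct\Kpi$.
\end{example}

\subsection{$K_\rho$ and $\Kbv$ for additive representations}\label{sub:add}

The {\em descent} of an r-chain in the domain of $\rho$ is the descent of
the sequence of its $\rho$-values.

\begin{definition}
A representation $\rho$ is {\em monotone} if $A\preceq B$ implies
$\rho(A)\leq\rho(B)$ on its domain. It is {\em tame} if there is an
integer $c\geq1$ such that every r-chain $R_0\preceq\dots\preceq R_t$ in
its domain has descent at most $c\,\rho(R_t)$.
\end{definition}

Monotone representations are tame. The next theorem characterizes the two
highest complexities of additive representations. In particular, a single
failure of monotonicity brings the complexity down to $\Kbv$ or below.

\begin{theorem}\label{thm:add}
Let $\rho$ be an additive representation.
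\medskip\\
1) If $\rho$ is monotone then $K_\rho\eqct\Kpi$.
\medskip\\
2) If $\rho$ is tame but not monotone then $K_\rho\eqct\Kbv$.
\medskip\\
3) If $\rho$ is not tame then $K_\rho\infct\Kbv$.
\medskip\\
4) If $\rho(A)>0=\rho(B)$ for some $A\preceq B$, then $\rho$ is not tame
and $K_\rho\eqct K''$.
\end{theorem}

The upper bounds in points 2, 3 and 4 come from the following lemma.

\begin{lemma}\label{lem:upper}
Let $\rho$ be additive, and let $A\preceq B$ with $\rho(A)>\rho(B)$. Then
$K_\rho\leqct\Kbv$. If $\rho(B)=0$ then $K_\rho\leqct K''$.
\end{lemma}

\begin{proof}
The idea is to go up by adding copies of $A$, and to go down by enlarging
copies of $A$ into copies of $B$.

Fix $E$ with $\rho(E)=1$. Let $u=\rho(A)$ and $d=u-\rho(B)\geq1$. Let
$n\geq2ud$. Give as advice the integer $e\in[1,ud]$ congruent to $n$
modulo $ud$. For $w\geq1$ and $0\leq z\leq w$, set
\[
T(w,z)=eE\sqcup zB\sqcup(w-z)A,
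\qquad\text{so that}\qquad \rho(T(w,z))=e+uw-dz .
\]
Since $A\leftrightarrow B$, we have
$T(w,z)\leftrightarrow E\sqcup A$. So $E\sqcup A$ is a one-term h-chain
for each of these structures.

If $w\leq w'$ and $z\leq z'$ then $T(w,z)\preceq T(w',z')$. To see this,
list the copies of $B$ before those of $A$ in both structures. For
$j\leq w$, the $j$-th copy in $T(w,z)$ is a retract of the $j$-th copy in
$T(w',z')$. The remaining copies in $T(w',z')$ map homomorphically into
the first copy in $T(w,z)$.

Now take a program with oracle $\emptyset'$ which prints a finite
sequence ending with $n$. Keep the terms of the form $e+udy$ with
$y\in\nat$, and let $y_0,\dots,y_t$ be the corresponding values of $y$.
Let $D_j$ be the descent of $y_0,\dots,y_j$, and set
\[
w_j=d\,(y_j+D_j),\qquad z_j=u\,D_j .
\]
Both are nondecreasing in $j$, and $e+uw_j-dz_j=e+udy_j$. Print
$T(w_j,z_j)$ whenever $w_j\geq1$ and $z_j\leq w_j$. If the index $t$
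passes this test, we have printed an r-chain for a structure of value
$n$. Point 2 of Thm.~\ref{thm:normal} then bounds $K_\rho(n)$ by the
length of the program plus a constant.

It remains to check the test at $t$. As $e\leq ud\leq n/2$, we have
\[
w_t\geq y_t=\frac{n-e}{ud}\geq\frac{n}{2ud}\geq1 .
\]
Suppose the given sequence has descent at most $n/(2u)$. Then
$udD_t\leq n/(2u)$, so $z_t\leq n/(2ud)\leq w_t$. This proves
$K_\rho\leqct K'_{1/(2u)}$, and Lemma~\ref{lem:robust} gives
$K_\rho\leqct\Kbv$.

If $\rho(B)=0$ then $u=d$, and $z_t\leq w_t$ holds whatever the descent.
Hence $K_\rho\leqct K''$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
1) The values along the r-chain of point 1 of Thm.~\ref{thm:normal} are
nondecreasing, so $\Kpi\leqct K_\rho$. Conversely, fix $E$ with
$\rho(E)=1$. For $1\leq m\leq n$ we have $mE\preceq nE$ and
$E\leftrightarrow nE$. Replacing each positive term $x$ of a
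nondecreasing sequence by $xE$ gives an r-chain, and $E$ is an h-chain
for its last term. Point 2 of Thm.~\ref{thm:normal} gives
$K_\rho\leqct\Kpi$.
\medskip\\
2) By tameness and point 1 of Thm.~\ref{thm:normal}, we have
$K'_c\leqct K_\rho$. Conclude with Lemmas~\ref{lem:robust} and
\ref{lem:upper}.
\medskip\\
3) Since $\rho$ is not monotone, Lemma~\ref{lem:upper} gives
$K_\rho\leqct\Kbv$. For each $k\geq1$ we shall find $n$ such that
\begin{equation}\label{eq:goal}
\Kbv(n)\geq k\qquad\text{and}\qquad K_\rho(n)\leq\log k+O(1).
\end{equation}

{\em A chain with a large descent.} Let $m=2^{k+1}$. As $\rho$ is not
tame, its domain contains an r-chain $C_0\preceq\dots\preceq C_t$, with
values $c_0,\dots,c_t$, whose descent $D$ exceeds $3mc_t$. Replacing each
term by $3m+1$ copies of itself, we can ensure that
\begin{equation}\label{eq:descent}
D>3m(c_t+1).
\end{equation}
A chain satisfying (\ref{eq:descent}) is found from $k$ by search. Let
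$h=\max_i c_i\geq1$ and $d_i=|c_{i+1}-c_i|$. Then $\sum_{i<t}d_i\geq D$.

Consider the structures
\[
T(\nu,i,\mu)=(\nu m)\,C_t\ \sqcup\ \mu\,C_{i+1}\ \sqcup\ (m-\mu)\,C_i
\]
for $0\leq\nu<h$, $0\leq i<t$ and $1\leq\mu\leq m$, listed in
lexicographic order. They form an r-chain. Indeed, a step either enlarges
one $C_i$ into $C_{i+1}$, or adds to a non empty family of copies of
$C_t$ some copies of $C_0$ and $C_1$, which map into $C_t$.

All these structures are $\leftrightarrow$ equivalent to $C_0$, and their
values are at most $N=hm(c_t+1)$. The $m$ terms with given $(\nu,i)$ form
a {\em block}. The values in this block are in arithmetic progression
with difference $\pm d_i$.
\medskip

{\em The machine.} With oracle $\emptyset'$, run in parallel all programs
of length $<k$. There are fewer than $m/2$ of them. Print the structures
$T(\nu,i,\mu)$ in order, with the following rule. After printing a term
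of value $g$, go on with the simulation until some program has a current
output with last term $g$ and descent at most $g$. Choose one such
program, say that it {\em serves} the term, and pass to the next term.
\medskip

{\em Some term is never served.} Suppose that all terms are served. At
its last service, a program has an output of variation at most $3N$. The
sum of these variations is thus at most $(m/2)\cdot3N$.

On the other hand, suppose a program serves $a\geq1$ terms of the block
$(\nu,i)$. Its variation grows by at least $(a-1)d_i$ between the first
and the last of these services. Summing over the programs, the block
accounts for at least $(m-m/2)\,d_i$. Different blocks are served during
non overlapping periods of the simulation. So the sum of the variations
is at least $h\,(m/2)\,D$.

Comparing the two bounds gives $hD\leq3N=3hm(c_t+1)$, which contradicts
(\ref{eq:descent}).
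\medskip

The machine therefore waits forever at some term $T$. Let $n=\rho(T)$. A
program of length $<k$ witnessing $\Kbv(n)<k$ would eventually serve $T$.
So $\Kbv(n)\geq k$. From $k$ we have printed an r-chain for $T$ with
oracle $\emptyset'$. From $k$, without oracle, we can print the one-term
h-chain $C_0$. Point 2 of Thm.~\ref{thm:normal} gives
$K_\rho(n)\leq\log k+O(1)$, which proves (\ref{eq:goal}).
\medskip\\
4) The chain $A\preceq B$ has positive descent and final value $0$, so
$\rho$ is not tame. The equality follows from Lemma~\ref{lem:upper} and
Cor.~\ref{cor:bounds}.
\end{proof}

\begin{example}\label{ex:graphs}
Call {\em leaf} a vertex of degree exactly $1$. The three functions below
are additive on finite graphs. Each takes the value $0$ on the empty
graph and the value $1$ on some graph, so each is a representation.
\medskip\\
1) {\bf The number of vertices gives $\Kpi$.} It is monotone, since a
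retract is a subgraph.
\medskip\\
2) {\bf The number of leaves gives $K''$.} It is $1$ on a triangle with a
pendant edge. The path with three vertices has two leaves. It is a
retract of the square, which has none. Point 4 of Thm.~\ref{thm:add}
applies.
\medskip\\
3) {\bf The number of vertices plus the number of leaves gives $\Kbv$.}
It is $1$ on a single vertex. It is $5$ on the path with three vertices
and $4$ on the square, so it is not monotone.

To see that it is tame, let $v_j$ be the number of vertices of degree at
least $j$. Then $\rho=v_0+v_1-v_2$, and each $v_j$ is nondecreasing along
r-chains. So an r-chain ending with $R$ has descent at most
$v_2(R)\leq\rho(R)$.
\end{example}

Point 3 of the Main Theorem now follows. The alternative comes from
Thm.~\ref{thm:add} and Cor.~\ref{cor:bounds}, and the three complexities
are attained in Example~\ref{ex:graphs}. The inequality
$\Kpi\supct\Kbv$ is Prop.~\ref{prop:bvstrict}. The inequality
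$\Kbv\supct K''$ is point 3 of Thm.~\ref{thm:add}, applied to the number
of leaves.

\begin{remark}
For additive representations which are not tame, we have shown that
$K''\leqct K_\rho\infct\Kbv$ and that the lower end is attained. We do
not classify the complexities which occur in this range.
\end{remark}

\end{document}
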